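# Breaking the 1 − 1/e Barrier for the Generalized Assignment Problem by a Visible Margin

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In the Generalized Assignment Problem (GAP), items are packed into bins of unit capacity. Both the size and the value of an item depend on the bin that receives it. Two different methods give a (1 − 1/e)-approximation, up to lower order terms: rounding the Configuration LP, and the continuous greedy algorithm. Feige and Vondrák showed in 2006 that this factor is not optimal, but their improvement is usually quoted as about 10⁻¹⁸⁰. To our knowledge it has remained the best guarantee.

We give a randomized polynomial-time algorithm whose expected value is at least 0.64 times the optimum, on every instance of GAP. The guarantee also holds against the Configuration LP. The main tool is a *spreading lemma* for knapsacks: any d feasible sets can be rearranged, with a leftover whose size does not depend on d, so that each item occurring in only one set is shared equally between two different packings.

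We also show that an LP solution giving each bin at most a δ-fraction of each item can be rounded with a relative loss of at most 3δ^{1/4}. We do not determine the optimal approximation ratio for GAP.

**Keywords:** Generalized assignment, configuration LP, randomized rounding, knapsack

## 1. INTRODUCTION

Suppose that many bins ask for an item independently, each with a small probability, and that the expected number of requests is one. Then the item goes unrequested with probability about 1/e. This calculation is behind the factor 1 − 1/e in many allocation problems. In some of them the loss is unavoidable. In others, the structure of the bins should allow us to do better.

### 1.1 Assignment problems

In the Separable Assignment Problem (SAP), each bin has its own down-closed family of feasible sets, and the value of a packing is additive. We study the case where these families are knapsacks.

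**The Generalized Assignment Problem.** *There are n bins and m items. In bin i, item j has size $s_{ij}\ge 0$ and value $v_{ij}\ge 0$. A set S is feasible for bin i if $\sum_{j\in S}s_{ij}\le 1$. Find disjoint feasible sets $S_1,\dots,S_n$ maximizing $\sum_i\sum_{j\in S_i}v_{ij}$.*

The rounding theorem of Shmoys and Tardos [8] implies a 1/2-approximation, as observed by Chekuri and Khanna [2]. Fleischer, Goemans, Mirrokni and Sviridenko [6] obtained 1 − 1/e − ε from the Configuration LP. They also showed that 1 − 1/e cannot be improved for SAP in general, under a standard complexity assumption. Vondrák [10] recovered this factor for GAP by the continuous greedy algorithm, which also gives the optimal ratio for Submodular Welfare with value queries.

### 1.2 Beyond 1 − 1/e

As noted in [10], GAP differs from general SAP in that 1 − 1/e is not the right answer. Feige and Vondrák [4] proved a guarantee of 1 − 1/e + ε₀, where ε₀ is usually quoted as about 10⁻¹⁸⁰. The known upper bounds are far from this:

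- The Configuration LP has instances with integrality ratio 4/5 [4].
- Beating 10/11 is NP-hard [1].
- Beating 129/145 is hard under the Unique Games Conjecture [9].

For Submodular Welfare with demand queries, the analogous result of [4] was recently improved to about 0.644 [11]. That result does not apply to GAP, because the best value that a knapsack can extract from a set of items is not a submodular function of the set.

### 1.3 Our results

**Theorem 1.1.** *There is a randomized polynomial-time algorithm that, for every instance of GAP, finds an assignment of expected value at least 0.64 times the optimum of the Configuration LP. In particular, it is a 0.64-approximation.*

For comparison, 1 − 1/e = 0.6321…. Our bins do not commit to sets of items. They commit to *slots*, each of which can be filled by one of two items, and a maximum-weight matching makes the final choice. The difficulty is to create such slots without wasting much capacity. We do this in Section 4, and we prove Theorem 1.1 in Section 5.

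In Section 6 we show that the loss disappears when all fractional shares are small. In particular, if every bin belongs to a class of at least r identical bins, GAP has a $(1-O(r^{-1/4}))$-approximation. For Submodular Welfare, in contrast, many equal players form a hardest case [10].

**Remark.** Several ingredients come from earlier work:

- Slots and their rounding by bipartite matching are due to Shmoys and Tardos [8].
- Placing an item in the space of a slightly larger one is the grouping technique of bin packing [5, 7]. A fractional version appears in [3].
- Sampling several configurations per bin is an idea of [4].

What we believe to be new is the spreading lemma, which works at all size scales at once, and its use in a two-way randomized rounding. Section 6 uses only the standard ingredients.

## 2. PRELIMINARIES

**The Configuration LP.** There is a variable $x_{i,S}\ge0$ for each bin i and each set S feasible for it, including the empty set. Write $x_{ij}=\sum_{S\ni j}x_{i,S}$. The program is

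$$\max\ \sum_{i,j}v_{ij}x_{ij}\qquad\text{subject to}\qquad \sum_S x_{i,S}=1\ \ \forall i,\qquad \sum_i x_{ij}\le 1\ \ \forall j .$$

We use the following result of [6]: for every fixed ε > 0, a feasible solution of polynomial support and value at least 1 − ε times the LP optimum can be found in polynomial time. We fix such a solution and call its value val(x). To *sample a set* for bin i means to choose S with probability $x_{i,S}$.

**Slots and plans.** Fix a bin. A *slot* is a nonnegative vector of amounts, indexed by items, with total amount at most 1. Its *size* is the largest size of an item in its support, or 0 if the support is empty. A *plan* is a list of slots of total size at most 1. Choosing at most one item from the support of each slot of a plan always gives a feasible set.

The *demand* $y_{ij}$ of bin i for item j is the total amount of j in its plan, capped at 1. A feasible set can be viewed as a plan with one full slot for each of its items.

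**Lemma 2.1.** *Suppose that each bin has a random plan, and that for every item j and every set T of bins,*

$$\mathbf E\Big[\min\Big\{1,\sum_{i\in T}y_{ij}\Big\}\Big]\ \ge\ \rho\sum_{i\in T}x_{ij}. \tag{1}$$

*Then a maximum-weight matching between slots and items gives an assignment of expected value at least ρ · val(x).*

**Proof.** Join each slot of bin i to each item j in its support, by an edge of weight $v_{ij}$. Every matching in this graph gives a feasible assignment of the same value.

Fix the plans. For each item j, serve the demands $y_{ij}$ in order of decreasing $v_{ij}$ until one unit has been given out. Divide the amount given to bin i among its slots, never exceeding the amount of j in a slot. This is a fractional matching of weight

$$\sum_j\int_0^\infty\min\Big\{1,\sum_{i:\,v_{ij}>t}y_{ij}\Big\}\,dt .$$

The graph is bipartite, so some integral matching has at least this weight. Take expectations and apply (1) with $T=\{i:v_{ij}>t\}$. □

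## 3. WHY HALVES HELP

This section is only motivation, and the proofs do not depend on it.

Consider an item with $\sum_i x_{ij}=1$ and all $x_{ij}$ tiny. If each bin samples a set, the total demand is nearly Poisson with mean 1, and the expected unused fraction of the item is 1/e ≈ 0.368. Now suppose that each bin asks for half of the item, twice as often. The number of requests is nearly Poisson with mean 2. The unused fraction drops to

$$e^{-2}+\tfrac12\cdot 2e^{-2}\approx 0.271 .$$

So we would like to replace requests for whole items by requests for halves.

This has a price. A slot shared by two items is as large as the larger of them, and the two halves of an item must end up in different outcomes of the bin's random choice. We pay by setting aside some probability for extra plans, which lowers every other demand.

For an item with large shares $x_{ij}$, we cannot guarantee a gain that covers this price. But such an item already does better than 1 − 1/e under ordinary sampling, since $\prod_i(1-x_{ij})$ is then noticeably below 1/e. We therefore use both roundings.

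All bins must make the same choice between the two. If only a fraction β of the demand for an item comes in halves, the unused fraction is $(1+\beta)e^{-1-\beta}$, so the gain is of order β². A common coin with bias β gives a gain of order β.

## 4. THE SPREADING LEMMA

In this section we fix one bin. A *half* of an item is an amount 1/2 of it. We write $\{j,j'\}$ for the slot with one half of j and one half of j′.

Given feasible sets $S_1,\dots,S_d$, not necessarily distinct, call an item *private* if it belongs to $S_i$ for exactly one index i.

**Lemma 4.1 (Spreading lemma).** *Given feasible sets $S_1,\dots,S_d$, we can compute in polynomial time plans $P_1,\dots,P_d$ and three leftovers $L_1,L_2,L_3$ with the following properties.*

1. *$L_1$ is empty or is one half of an item. $L_2$ is empty or is one half of an item of size at most 1/2. $L_3$ is a list of slots of total size at most 1/2. The leftovers contain only private items.*
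2. *An item that is not private has amount 1 in $P_i$ if it belongs to $S_i$, and amount 0 otherwise.*
3. *Each private item appears as exactly two halves. These lie in two different members of the list $P_1,\dots,P_d,L_1,L_2,L_3$.*

**Proof.** Give each item that is not private a full slot in every set that contains it. These slots will not change.

Let $e_1,\dots,e_N$ be the private items in order of nonincreasing size, and let k be the number of them with size greater than 1/2. By *space ℓ* we mean the room occupied by $e_\ell$ in its set. We refill the spaces as follows, ignoring any item or space whose index is outside $1,\dots,N$.

- For $\ell\le k+1$, put the slot $\{e_\ell,e_{\ell+1}\}$ in space ℓ.
- For $\ell=k+2,k+4,\dots$, put one copy of the slot $\{e_{\ell+1},e_{\ell+2}\}$ in space ℓ and another copy in space ℓ + 1.

Every slot fits in its space. Every private item now has two halves, except for $e_1$ and $e_{k+2}$, which have one each. Put the missing half of $e_1$ in $L_1$ and the missing half of $e_{k+2}$ in $L_2$. The size of $e_{k+2}$ is at most 1/2.

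It remains to separate halves of the same item that lie in the same set. No set contains two items larger than 1/2, so spaces $1,\dots,k$ belong to different sets. Hence two halves of an item can share a set only if they lie in one of the disjoint pairs of spaces

$$(k,k+1),\quad (k+2,k+3),\quad (k+4,k+5),\ \dots$$

Whenever both spaces of such a pair belong to the same set, *mark* the second one. Let $a_i$ be the total size of the marked spaces of $S_i$. Each marked space has its own unmarked partner in the same set, and the partner is at least as large. Therefore $a_i\le 1/2$.

Renumber the sets so that $a_1\ge a_2\ge\dots\ge a_d$, and put $a_{d+1}=0$. For $i\ge2$, move the slots in the marked spaces of $S_i$ to $S_{i-1}$. Move those of $S_1$ to $L_3$. The resulting list of slots $P_i$ has size at most $1-a_i+a_{i+1}\le1$, so it is a plan.

Consider an item with a half in a moved slot. Its other half is either in the unmarked partner, which stayed in place, or in $L_2$. So its halves are now separated. The halves of all other private items were already separated and did not move. □

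### 4.1 The leftovers cannot be omitted

One might hope to fit all the halves into d plans. This is impossible in general.

**Example.** Let $S_1$ consist of one item of size 1. Let each of $S_2,\dots,S_d$ consist of two items of size 1/2, with all items distinct. There are 4d − 2 halves to place. If the large item appears in two different plans, each of those plans has room for only one nonempty slot. Every other plan has room for two. So d plans hold at most $4+4(d-2)=4d-4$ halves.

## 5. THE GENERALIZED ASSIGNMENT PROBLEM

A *trial* for a bin consists of sampling d = 14 sets independently and applying Lemma 4.1 to them. We pack the leftovers of several independent trials together. Let

$$W=14+0.555+0.555+0.35=15.46 .$$

**The spread plan of a bin.** Make one of the following four choices.

- With probability 14/W, run one trial and take a uniformly random one of $P_1,\dots,P_{14}$.
- With probability 0.555/W, run two trials and put their two leftovers $L_1$ in a single slot.
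- With probability 0.555/W, run two trials and take the slots of both leftovers $L_3$.
- With probability 0.35/W, run four trials and put their four leftovers $L_2$ in two slots.

By property 1 of Lemma 4.1, each choice gives a plan. All demands lie in $\{0,\frac12,1\}$.

**The Algorithm.**

1. Solve the Configuration LP within a factor of $1-10^{-5}$.
2. Toss one coin for the whole instance. With probability 4/5, every bin independently samples a set and uses it as its plan. With probability 1/5, every bin independently draws a spread plan.
3. Return the assignment given by a maximum-weight matching between slots and items.

We first describe the demand of one bin for one item. Put $c=14/W=0.90556\ldots$

**Lemma 5.1.** *Fix i and j. Let $x=x_{ij}$ and $f=(1-x)^{13}$. For the spread plan, let $a=\Pr[y_{ij}=1]$ and $b=\Pr[y_{ij}=\frac12]$. Then*

$$a\ge cx(1-f),\qquad a+\tfrac23b\ \ge\ cx\big(1+\tfrac f3\big).$$

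**Proof.** In one trial, item j is private with probability

$$q=14xf\le(13/14)^{13}<0.382 .$$

Let $\pi_r\le q$ be the probability that $L_r$ contains a half of j. By Lemma 4.1, the first choice contributes $(14x-q)/W$ to a and $(2q-\pi_1-\pi_2-\pi_3)/W$ to b. This proves the first inequality.

For the second, it suffices to show that the choice that uses $L_r$ contributes at least $\frac23\pi_r/W$ to $a+\frac23b$. Then $a+\frac23b\ge(14x+q/3)/W$, as required.

Let $\varphi(0)=0$, $\varphi(1)=\frac23$, and $\varphi(t)=1$ for $t\ge2$. A choice of probability ν/W that merges h trials contributes

$$\frac{\nu}{W}\,\mathbf E\big[\varphi(\mathrm{Bin}(h,\pi_r))\big].$$

The sequence φ is concave, so this expectation is a concave function of $\pi_r$. It vanishes at 0, so its ratio to $\pi_r$ is at least the ratio at 0.382. The latter exceeds 1.205 for h = 2 and 1.92 for h = 4. Finally, $0.555\cdot1.205>\frac23$ and $0.35\cdot1.92>\frac23$. □

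Next we bound the unused fraction of an item. Define

$$\sigma(x)=c\Big(1+\frac{cx}2\Big)\Big(1+\frac{(1-x)^{13}}3\Big),\qquad \kappa=\ln\tfrac32-\tfrac13=0.07213\ldots$$

On [0, 1] we have σ ≥ c. The function σ is also convex there, since

$$\sigma''(x)=\frac c3(1-x)^{11}\Big[156\Big(1+\frac{cx}2\Big)-13c(1-x)\Big]\ge0 .$$

**Lemma 5.2.** *Fix an item j and a set T of bins with $X=\sum_{i\in T}x_{ij}>0$. Let $\bar x=\frac1X\sum_{i\in T}x_{ij}^2$ and $D=\mathbf E\big[(1-\sum_{i\in T}y_{ij})^+\big]$.*

1. *If the bins sample sets independently, then $D\le e^{-X(1+\bar x/2)}$.*
2. *If the bins draw spread plans independently, then $D\le e^{\kappa-X\sigma(\bar x)}$.*

**Proof.** In the first case, $D=\prod_{i\in T}(1-x_{ij})$, and we use $1-x\le e^{-x-x^2/2}$.

Consider the second case. Replacing a demand by zero with some probability can only increase D. We use this to normalize each bin. In the notation of Lemma 5.1, put $\lambda=cx(1+f/3)$, and replace (a, b) by

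$$b'=\min\{b,\,2cxf\},\qquad a'=\lambda-\tfrac23b' .$$

Then $a'\ge cx(1-f)\ge0$. We also have $a'\le a$. If $b'=b$, this is the second inequality of Lemma 5.1, and otherwise it is the first.

Let $p=a'+b'$ and $h=b'/3$. Then

$$p=\lambda+h,\qquad h\le\tfrac23cxf,\qquad p\le cx(1+f)<1 .$$

The last inequality holds because $xf<0.03$.

The item is wholly unused if no bin asks for it. It is half unused if exactly one bin asks, and asks for a half. Otherwise it is fully used. Indexing the quantities above by bins, we get

$$D\le(1+B)\prod_{i\in T}(1-p_i),\qquad B=\sum_{i\in T}\frac{b'_i}{2(1-p_i)} .$$

The inequality $u\le e^{u-1}$, applied to $u=\frac23(1+B)$, gives $1+B\le e^{\kappa+2B/3}$. Hence

$$D\le\exp\Big(\kappa-\sum_{i\in T}\psi_i\Big),\qquad\text{where}\quad \psi=-\ln(1-p)-\frac h{1-p}. \tag{2}$$

We claim that $\psi\ge x\sigma(x)$ for each bin. With λ fixed and $p=\lambda+h$, the derivative of ψ with respect to h is $-h/(1-p)^2\le0$. So we may assume that $h=\frac23cxf$ and $p=cx(1+f)$. Using $-\ln(1-p)\ge p+p^2/2+p^3/3$, we obtain

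$$\psi\ \ge\ (p-h)+p\Big(\frac p2-h\Big)+p^2\Big(\frac p3-\frac h{1-p}\Big).$$

The first term equals $cx(1+f/3)$. The second equals

$$\frac{c^2x^2}2(1+f)\Big(1-\frac f3\Big)\ \ge\ \frac{c^2x^2}2\Big(1+\frac f3\Big).$$

The third is nonnegative provided that $1-f\ge cx(1+f)^2$. This holds because

$$1-f=x\sum_{t=0}^{12}(1-x)^t\ \ge\ x(1+12f)\ \ge\ x(1+f)^2 .$$

This proves the claim. By convexity of σ, we have $\sum_{i\in T}x_{ij}\sigma(x_{ij})\ge X\sigma(\bar x)$. The lemma now follows from (2). □

The first bound improves as $\bar x$ grows, and the second is strong when $\bar x$ is small. Their combination is uniformly below 1/e.

**Lemma 5.3.** *For all $x\in[0,1]$,*

$$\tfrac45e^{-1-x/2}+\tfrac15e^{\kappa-\sigma(x)}\le0.35998 .$$

**Proof.** Let $g(x)=\sigma(x)-1-\kappa$. Since $0.9785/e<0.35998$, it suffices to show that

$$\tfrac45e^{-x/2}+\tfrac15e^{-g(x)}\le0.9785 .$$

The function g is convex, so it lies above its tangents. To five decimal places, the pairs $(g,g')$ at x = 0.02, 0.04 and 0.1 are

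$$(0.07587,\,-2.59207),\qquad(0.03060,\,-1.95747),\qquad(-0.04537,\,-0.71370).$$

These give the first three lower bounds in the table below. The fourth follows from σ ≥ c.

When g is replaced by an affine function, the expression to be bounded is convex in x. So it suffices to evaluate it at the endpoints of each interval. The values in the table are rounded up.

| Interval | Lower bound on g | Left endpoint | Right endpoint |
|---|---|---|---|
| [0, 0.03] | 0.1277 − 2.593x | 0.9761 | 0.9784 |
| [0.03, 0.07] | 0.1088 − 1.958x | 0.9784 | 0.9783 |
| [0.07, 0.15] | 0.026 − 0.714x | 0.9774 | 0.9591 |
| [0.15, 1] | −0.1666 | 0.9785 | 0.7215 |

All entries are at most 0.9785. □

**Proof of Theorem 1.1.** We verify (1) with ρ = 0.64002. Fix j and T, and let X and $\bar x$ be as in Lemma 5.2. We have X ≤ 1, and the case X = 0 is trivial.

Suppose first that X ≤ 0.4. The first outcome of the coin alone contributes at least

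$$\tfrac45(1-e^{-X})\ge0.65X$$

to the left side of (1).

Now suppose that 0.4 ≤ X ≤ 1, and write $\sigma=\sigma(\bar x)$. By concavity in X,

$$1-e^{-X(1+\bar x/2)}\ge X\big(1-e^{-1-\bar x/2}\big).$$

We also have

$$1-e^{\kappa-X\sigma}\ge X\big(1-e^{\kappa-\sigma}\big). \tag{3}$$

To see this, note that the difference between the two sides of (3) is concave in X and vanishes at X = 1. At X = 0.4 it equals

$$0.6-e^\kappa\big(e^{-0.4\sigma}-0.4e^{-\sigma}\big).$$

The subtracted term is decreasing in σ, and it is below 0.576 at σ = 0.9. Since σ ≥ c > 0.9, inequality (3) follows.

By Lemmas 5.2 and 5.3, the left side of (1) is therefore at least

$$X\Big(1-\tfrac45e^{-1-\bar x/2}-\tfrac15e^{\kappa-\sigma(\bar x)}\Big)\ \ge\ 0.64002\,X .$$

Lemma 2.1 gives expected value at least 0.64002 · val(x). Since $0.64002(1-10^{-5})>0.64$, this is at least 0.64 times the LP optimum. □

**Remark.** After the LP has been solved, the algorithm samples at most 56 sets per bin, sorts their items, and computes one bipartite matching. The values $v_{ij}$ play no role in constructing the plans.

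## 6. SMALL SHARES AND EQUAL BINS

Slots may be shared among more than two items. When all shares are small, this removes almost the entire loss.

**Theorem 6.1.** *Let x be a feasible solution of the Configuration LP with $x_{ij}\le\delta\le1$ for all i and j. Then x can be rounded in randomized polynomial time to an assignment of expected value at least $(1-3\delta^{1/4})\,\mathrm{val}(x)$.*

**Proof.** Let $\varepsilon=\delta^{1/4}/2$. Fix a bin and omit its index. Call an item *large* if its size exceeds ε, and *small* otherwise. We give weight 1 to a plan derived from a sampled set S, and weights ε and 2ε to two extra plans. The bin chooses among these with probabilities proportional to the weights.

*Large items.* Order the large items by nonincreasing size. Cut their masses $x_j$ into consecutive groups of mass ε, with the last group possibly lighter. Let $x^t_j$ be the mass of j in group t.

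Assign each large item $j\in S$ to group t with probability $x_j^t/x_j$. Replace it by the slot $x^{t+1}/\varepsilon$, or by nothing if t is the last group. This slot fits in the space of j. Every group but the last receives ε items in expectation.

The extra plan of weight ε consists of the single slot $x^1/\varepsilon$. Thus the weighted expected amount of each large item j is exactly $x_j$. Since S contains at most 1/ε large items, the amount of j never exceeds $x_j/\varepsilon^2$.

*Small items.* Let r be the total size of the small items of S, and put

$$V=\mathbf E[(r-\varepsilon)^+]+2\varepsilon(1-\varepsilon).$$

Since ε ≤ 1/2, we have $V\ge\max\{\mathbf E[r],\varepsilon\}$. Replace the small items of S by the amounts $x_j(r-\varepsilon)^+/V$, for all small j. Their total volume is at most $(r-\varepsilon)^+$.

If r > ε, cut these amounts into slots in order of nonincreasing size, as in [8]. The first slot has size at most ε. Every later slot is no larger than the volume in the slot before it. So the slots have total size at most r.

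The extra plan of weight 2ε is built in the same way, with r = 1. The weighted expected amount of each small item j is again $x_j$, and its amount never exceeds $x_j/\varepsilon$.

*Contention.* Let the bins choose their plans independently. Fix j and T, and let $X=\sum_{i\in T}x_{ij}$. Let Y be the total amount of j in the plans of the bins in T. The left side of (1) equals $\mathbf E[\min\{1,Y\}]$.

The mean of Y is $\mu=X/(1+3\varepsilon)$. Each bin contributes at most δ/ε², so the variance of Y is at most δμ/ε². Using

$$(Y-1)^+\le\frac{(Y-\mu)^2}{4(1-\mu)}\qquad\text{and}\qquad 1-\mu\ge\frac{3\varepsilon}{1+3\varepsilon},$$

we obtain

$$\mathbf E[\min\{1,Y\}]\ \ge\ \Big(1-3\varepsilon-\frac{\delta}{12\varepsilon^3}\Big)X\ \ge\ (1-3\delta^{1/4})X .$$

Lemma 2.1 completes the proof. □

**Equal bins.** Call two bins identical if they assign the same sizes and values to all items. Suppose that every bin belongs to a class of at least r identical bins. Averaging an LP solution within each class preserves its feasibility and its value, and makes every share at most 1/r. So for each fixed ε > 0, Theorem 6.1 gives a $(1-3r^{-1/4}-\varepsilon)$-approximation.

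Thus the regime of many small shares, where independent rounding is at its worst, is the easiest one for GAP. The gap between 0.64 and 4/5 in the integrality ratio of the Configuration LP remains open. By Theorem 6.1, any instance whose ratio is bounded away from 1 must have shares bounded away from 0 in every optimal LP solution.
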